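\documentclass[12pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[hidelinks]{hyperref}
\KOMAoptions{parskip=half}
\addtokomafont{disposition}{\rmfamily}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Observation}{Observation}
\newtheorem{Example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KG}{\mathrm{KG}}

\title{The Extent of Control by Partitioning in Group Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In group identification, a social rule selects a subgroup of a society from the opinions that its members hold about each other and themselves. An attacker may split the society into two parts, whose selected members then meet in a second stage. We ask how much this attack can achieve if the rule is designed to withstand it. All fractions below refer to worst-case profiles in large societies.

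Suppose that a symmetric, monotone rule respects consensus and can overrule the self-assessments of a fraction $\delta$ of the individuals in the same direction. We prove that in some societies the attacker can dictate any outcome on a set comprising a fraction $\delta/(1+\delta)$ of the individuals. This bound is tight for every $\delta\in[0,1]$. Without monotonicity such exact control may be impossible, but a partition still changes the status of a fraction $\min\{\delta/32,10^{-7}\}$. Hence a symmetric rule that respects consensus is nearly unaffected by partitioning if and only if it is nearly the liberal rule. For unlimited adding or deleting of individuals, we prove a linear bound that needs none of the three axioms.

\section{Introduction}
\label{sec:intro}

Suppose that an association has to decide which of its members count as experts. Every member submits an opinion on every member, including themselves, and a \emph{social rule} turns these opinions into a list. This is the group identification model of Kasher and Rubinstein~\cite{KR97}. The simplest rule is the \emph{liberal rule}, which lists exactly those who consider themselves qualified. The consent rules~\cite{SS03}, the consensus-start-respecting (CSR) rule and the liberal-start-respecting (LSR) rule~\cite{DSX07} allow the opinions of others to overrule a self-assessment.

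A large association might first apply its rule within two chapters, and then once more to those whom the chapters have selected. The result may now depend on who assigns the members to the chapters. We study whether a suitable rule can keep this influence small.

\subsection{Manipulative Attacks}

Junker~\cite{J22a} introduced control by partitioning with general and exact objectives, where the attacker prescribes both who must be selected and who must not. That work determines, for most cases of the rules above, whether such an attack is possible and whether it is NP-hard to find. We ask a quantitative question about all rules at once:

\begin{quote}
\emph{Over how many individuals does partitioning give exact control? Can a rule let the opinions of others matter substantially, yet confine the attacker to a negligible part of every society?}
\end{quote}

Let $\delta(f)$ be the largest fraction of a society whose self-assessments a rule $f$ overrules in the same direction. Let $\chi(f)$ be the largest fraction on which the attacker can dictate an arbitrary outcome, and let $\rho(f)$ be the largest fraction whose status one partition can change. All three are worst-case quantities in the limit of large societies. Table~\ref{tab:results} shows our results.

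\begin{table}[!htb]
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{p{0.15\textwidth}p{0.24\textwidth}Xl}
\hline
Attack & Axioms & Result & \\
\hline
Partitioning & symmetry, consensus, monotonicity & $\chi\ge\delta/(1+\delta)$, tight for every $\delta$ & Thm.~\ref{thm:exact}\\
Partitioning & symmetry, consensus & $\rho\ge\min\{\delta/32,10^{-7}\}$ & Thm.~\ref{thm:reach}\\
Unlimited adding or deleting & none & If opinions about others can change $m$ statuses, then an attack can change $m/16$. & Thm.~\ref{thm:delete}\\
\hline
\end{tabularx}
\caption{Worst-case lower bounds on the extent of control.}
\label{tab:results}
\end{table}

In particular, a rule that satisfies the three axioms and can overrule almost everyone in the same direction gives the attacker exact control over asymptotically half of some societies. The constant one half cannot be improved. We do not assume that a rule judges individuals independently, that it treats societies of different sizes alike, or that it is computable.

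\subsection{Related Work}

Yang and Dimitrov~\cite{YD18} began the study of control in group identification. Erd\'elyi et al.~\cite{ERY20} added destructive objectives, bribery and ternary profiles, and Boehmer et al.~\cite{BBKL21} treated general and exact objectives for bribery. Later papers consider further rules, protective instances and restricted domains~\cite{J22b,YD22}. These results concern particular rules. For elections, Chavrimootoo et al.~\cite{C26} use axioms to decide which control types differ. We know of no earlier bound on the extent of control by partitioning that holds for a general class of social rules.

The liberal rule has several characterizations for a fixed population~\cite{KR97,M08,CJ17}. The requirement that partitioning never changes the outcome is Plott's \emph{path independence}~\cite{P73}, restricted to disjoint sets. A special feature here is that eliminating an individual also removes their opinions. Theorem~\ref{thm:reach} can be read as a stability theorem for this form of path independence.

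We borrow several techniques. Clones are a standard device in voting theory~\cite{T87}, and embedding graphs in Cayley graphs by means of Sidon sets goes back to Babai and S\'os~\cite{BS85}. The proof of Lemma~\ref{lem:double} adapts the counting argument behind sample compression~\cite{LW86} and the idea of boosting~\cite{S90}. Chase et al.~\cite{CMY23} used a fixed-point principle to force instability of learning algorithms, in a spirit similar to Theorem~\ref{thm:delete}.

\subsection{Organisation}

Sections~\ref{sec:notation} to~\ref{sec:problems} fix the notation, the axioms and the three quantities. Section~\ref{sec:binary} proves the theorems in Table~\ref{tab:results}. Section~\ref{sec:ternary} considers rules whose outcome is never changed by partitioning, also when individuals may be indifferent. Section~\ref{sec:conclusion} lists open questions.

\section{Basic Notation}
\label{sec:notation}

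A \emph{society} is a finite set $N$ with a profile $\varphi:N\times N\to\{-1,1\}$. We say that $a$ \emph{qualifies} $b$ if $\varphi(a,b)=1$ and that $a$ \emph{disqualifies} $b$ otherwise. Every subset of $N$ is a society under the restricted profile, and we usually omit $\varphi$. The value $\varphi(a,a)$ is the \emph{self-assessment} of $a$. It makes $a$ a \emph{self-qualifier} or a \emph{self-disqualifier}. We write $L(N)$ for the set of self-qualifiers and $\sd$ for symmetric difference.

Let $X$ be a society and let $w:X\to\{0,1,2,\dots\}$ be a weight vector with sum $|w|$. The society $X[w]$ consists of $w(a)$ \emph{clones} of each $a\in X$. Every clone of $a$ holds the opinion $\varphi(a,b)$ about every clone of $b$, also when $a=b$. We write $\one_Y$ for the indicator vector of $Y\subseteq X$ and abbreviate $X[k\one_X]$ to $X[k]$.

\section{Social Rules}
\label{sec:rules}

A \emph{social rule} $f$ assigns a subset $f(N)\subseteq N$ to every society $N$. It thus uses only the opinions among those present. For brevity, we call the members of $f(N)$ \emph{accepted} and the others \emph{rejected}. A society is \emph{full} if $f(N)=N$ and \emph{void} if $f(N)=\emptyset$. The liberal rule is $f=L$. We use the following axioms.

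\textbf{Symmetry:} Every isomorphism $\pi$ from a society $N$ to a society $N'$ satisfies $\pi(f(N))=f(N')$.

\textbf{Consensus:} In all sufficiently large societies, anyone qualified by everyone is accepted, and anyone disqualified by everyone is rejected.

\textbf{Monotonicity:} In all sufficiently large societies, changing an entry of the profile from $-1$ to $1$ removes nobody from $f(N)$.

The consent rules, the majority rule, and the CSR and LSR rules satisfy all three axioms. Under symmetry, all clones of one individual have the same status. Moreover, a \emph{vertex-transitive} society, in which automorphisms carry any individual to any other, is either full or void.

\section{Problem Definitions}
\label{sec:problems}

As in~\cite{YD18,J22a}, the attacker chooses any $U\subseteq N$, possibly $U=N$, and obtains the outcome
\[
f_U(N)=f\big(f(U)\cup f(N\setminus U)\big).
\]
A set $S\subseteq N$ is \emph{controllable} if for every $A^+\subseteq S$ there is a $U$ with $f_U(N)\cap S=A^+$. In other words, the attainable outcomes shatter $S$. We define
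\begin{align*}
\delta(f)&=\limsup_{n\to\infty}\frac1n\max_{|N|=n}\ \max\big\{|L(N)\setminus f(N)|,\ |f(N)\setminus L(N)|\big\},\\
\chi(f)&=\limsup_{n\to\infty}\frac1n\max_{|N|=n}\ \max\big\{|S|: S\subseteq N\text{ is controllable}\big\},\\
\rho(f)&=\limsup_{n\to\infty}\frac1n\max_{|N|=n}\ \max_{U\subseteq N}|f_U(N)\sd f(N)|.
\end{align*}

\begin{Observation}\label{obs:upper}
Every social rule satisfies $\chi(f)\le\rho(f)\le5\delta(f)$.
\end{Observation}

\begin{proof}
On a controllable set, the attacker can reverse every status, which gives the first inequality. For the second, fix $d>\delta(f)$. In a society of any size $m$, the rule overrules at most $dm+\mathcal O(1)$ individuals in each direction. Hence $|f(N)\sd L(N)|\le2d|N|+\mathcal O(1)$. Counting the self-qualifiers rejected in either stage and the self-disqualifiers accepted in the second gives $|f_U(N)\sd L(N)|\le3d|N|+\mathcal O(1)$.
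\end{proof}

\subsection{A remark on immunity}

In~\cite{J22a}, an instance is excluded if one of its two target sets is nonempty and already has the desired status. The conclusion of that work suggests admitting such instances, and our definition does so. This makes a difference.

\begin{Example}
The LSR rule accepts everyone who can be reached from a self-qualifier along a chain of qualifications. Under the convention of~\cite{J22a}, it is immune to exact control by partitioning. Now let one individual $a$ qualify everyone, and let the others qualify nobody. Then $f_U(N)=U$ whenever $a\in U$, so $N\setminus\{a\}$ is controllable.
\end{Example}

\section{Binary profiles}
\label{sec:binary}

\subsection{Exact control under monotone rules}

We obtain controllable sets from a full society and a void society that overlap.

\begin{Lemma}\label{lem:exchange}
Let $f$ be symmetric, let $A$ be full and $B$ void, and let $X$ be isomorphic to a subsociety of each. Then some society of size $|A|+|B|$ has a controllable set of size $|X|$.
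\end{Lemma}

\begin{proof}
Glue $A$ and $B$ along $X$ and set the missing opinions to $-1$. Replace each member of $X$ by two clones, and let $S$ contain one clone from each pair. Any choice of one clone per pair forms, together with $A\setminus X$, a copy $U$ of $A$. Its complement is a copy of $B$. The outcome of this partition is $U$, and $U\cap S$ can be any subset of $S$.
\end{proof}

To control half of a society, we need $A$ and $B$ to be almost identical. The obstacle is that a rule may pass from void to full gradually, accepting a few more individuals at a time. We construct a sequence of societies along which it cannot do this.

Fix a self-assessment $x\in\{-1,1\}$. We regard an undirected graph as a society in which everyone has self-assessment $x$, and two distinct individuals qualify each other exactly if they are adjacent. Given a graph $P$, add $u\ge0$ \emph{spare} vertices. Let $P^-$ be the graph in which the spare vertices are isolated, and let $P^+$ be the graph in which they are adjacent to all other vertices.

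\begin{Lemma}\label{lem:padding}
Let $f$ be symmetric and monotone, and let $P$ be sufficiently large. If $P$ or its complement has maximum degree at most $u/2$, then $P^-$ is void or $P^+$ is full.
\end{Lemma}

\begin{proof}
We show that for any vertices $a,b$ there is a permutation $\pi$ with $\pi(a)=b$ that maps the edges of $P^-$ to edges of $P^+$. By symmetry and monotonicity, $a\in f(P^-)$ then implies $b\in f(P^+)$, which proves the lemma.

Suppose first that $P$ has maximum degree at most $u/2$. We may assume $a\ne b$. If $a$ or $b$ is spare, the transposition of $a$ and $b$ works. Otherwise, let $D$ consist of the neighbours of $a$ or $b$, other than $a$ and $b$. Then $|D|\le u$. Let $\pi$ exchange $a$ with $b$ and exchange $D$ with $|D|$ spare vertices. An edge that meets $D$ is mapped to a pair containing a spare vertex, which is an edge of $P^+$. Every other edge is mapped to itself.

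If the complement of $P$ has maximum degree at most $u/2$, apply this argument to the complement. It gives a permutation that maps $b$ to $a$ and maps the non-edges of $P^+$ to non-edges of $P^-$. We take its inverse.
\end{proof}

This handles very sparse and very dense graphs. We connect the two ranges by Kneser graphs.

\begin{Lemma}\label{lem:half}
Let $f$ be symmetric and monotone, and fix $x\in\{-1,1\}$. If there are arbitrarily large void edgeless graphs and arbitrarily large full complete graphs, then $\chi(f)\ge1/2$.
\end{Lemma}

\begin{proof}
Take a large integer $q$ and choose $k$ with $(1-1/q)^k\le1/q$. The Kneser graph $\KG(m,k)$ has the $k$-subsets of $\{1,\dots,m\}$ as vertices, and disjoint sets are adjacent. It is vertex-transitive and has the following properties.
\begin{itemize}
\item For $m=qk$, a given set is disjoint from at most a fraction $(1-k/m)^k\le1/q$ of all sets.
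\item For $m=qk^2$, a given set meets at most a fraction $k^2/m=1/q$ of all sets.
\item For $m>qk$, the graph $\KG(m-1,k)$ is an induced subgraph of $\KG(m,k)$ on a fraction $1-k/m\ge1-1/q$ of its vertices.
\end{itemize}

We form a sequence of graphs, each with at least $q$ vertices. Start with a void edgeless graph. Add or remove isolated vertices one at a time until there are $\binom{qk}{k}$ of them. Add edges one at a time to reach $\KG(qk,k)$. Continue with $\KG(m,k)$ for $m=qk+1,\dots,qk^2$. Add edges one at a time to reach a complete graph. Finally, pass through complete graphs, changing the size by one at a time, to a full one.

Any two consecutive graphs $P,Q$ have a common induced subgraph with at least $(1-1/q)\max\{|P|,|Q|\}$ vertices. Give each vertex-transitive graph in the sequence no spare vertices, and give every other graph $P$ exactly $2\lfloor|P|/q\rfloor$. By symmetry or by Lemma~\ref{lem:padding}, each graph $P$ in the sequence has $P^-$ void or $P^+$ full.

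Let $P$ be the last graph for which $P^-$ is void. It exists and is not the final graph, by the choice of the two ends. Its successor $Q$ has $Q^+$ full. Lemma~\ref{lem:exchange}, applied to $Q^+$ and $P^-$, gives a society of size at least $q$ with a controllable fraction of at least
\[
\frac{1-1/q}{2(1+2/q)}.
\]
Now let $q\to\infty$.
\end{proof}

We can now determine the least possible extent of exact control.

\begin{Theorem}\label{thm:exact}
Every social rule $f$ that satisfies symmetry, consensus and monotonicity has
\[
\chi(f)\ge\frac{\delta(f)}{1+\delta(f)}.
\]
For every $d\in[0,1]$, some such rule has $\delta(f)=d$ and $\chi(f)=d/(1+d)$.
\end{Theorem}

\begin{proof}
\textit{Lower bound.} We may assume $\delta(f)>0$ and $\chi(f)<1/2$. By consensus, all large complete graphs of self-qualifiers are full. By Lemma~\ref{lem:half}, large edgeless graphs of self-qualifiers are then not void, so by symmetry they are full. In the same way, all large complete graphs of self-disqualifiers are void.

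Consider a society of size $n$ in which $f$ overrules $m$ individuals in the same direction, where $m$ is large.

If they are self-qualifiers, change all opinions between distinct individuals to $-1$, and call the result $B$. By monotonicity, some self-qualifier is rejected in $B$. By symmetry all of them are, and by consensus so is everyone else. Thus $B$ is void, while its subsociety $L(B)$ is full.

If they are self-disqualifiers, change all opinions between distinct individuals to $1$, and call the result $A$. By the same reasoning, $A$ is full, while its subsociety $A\setminus L(A)$ is void.

In both cases the subsociety has some size $m'\ge m$. Lemma~\ref{lem:exchange} gives a controllable set of size $m'$ in a society of size $n+m'$, hence a fraction of at least $m/(n+m)$. The bound follows by letting $n\to\infty$ with $m/n\to\delta(f)$.

\textit{Tightness.} For $d=0$, take the liberal rule. For $d>0$, call the numbers $2^{2^i}$ with $i\ge1$ \emph{special}. Put $f(N)=N$ if $|N|$ is special, there are at most $d|N|$ self-disqualifiers, and each of them is qualified by all other individuals. Otherwise put $f(N)=L(N)$. This rule is symmetric, satisfies consensus, and has $\delta(f)=d$. It is monotone because raising an entry preserves the stated condition.

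Let $S\subseteq N$ be nonempty and controllable. Self-qualifiers always survive, so $S$ contains none. An outcome that meets $S$ must be the entire second-stage society $V$, where $|V|$ is special and $|V\cap S|\le d|V|$. Let $n$ be the smallest special number with $dn\ge|S|$. The target $A^+=S$ shows that $n\le|N|$.

If $|S|\le\sqrt n$, then $|S|\le\sqrt{|N|}$. Otherwise, choose a target with exactly $\sqrt n+1$ members. No special number lies strictly between $\sqrt n$ and $n$, so the corresponding $V$ has $|V|\ge n$. The rest of $S$ lies outside $V$, and therefore
\[
|N|\ge n+|S|-\sqrt n-1\ge(1+1/d)\,|S|-\sqrt{|N|}-1 .
\]
This proves $\chi(f)\le d/(1+d)$.
\end{proof}

\subsection{Partitioning without monotonicity}

Monotonicity cannot be dropped from Theorem~\ref{thm:exact}.

\begin{Example}
Call a society \emph{exceptional} if it consists of at least three self-disqualifiers, of whom one is disqualified by everyone, while each of the rest is qualified by all other individuals. Let $f$ accept the rest in an exceptional society and be liberal elsewhere. This rule satisfies symmetry and consensus, and $\delta(f)=1$. A self-disqualifier who reaches the second stage is qualified by another survivor, so the second stage is never exceptional. Hence $f_U(N)=L(N)$ always holds, and $\chi(f)=0$.
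\end{Example}

In this example, partitioning still changes the status of almost everyone in an exceptional society. An effect of linear size turns out to be unavoidable.

\begin{Theorem}\label{thm:reach}
Every social rule $f$ that satisfies symmetry and consensus has
\[
\rho(f)\ge\min\{\delta(f)/32,\ 10^{-7}\}.
\]
\end{Theorem}

For the proof, which takes the rest of this subsection, assume $\rho(f)<\eps<10^{-7}$. It suffices to show $\delta(f)\le32\eps$. Choose $n_0\ge1$ such that every society with $|N|\ge n_0$ obeys consensus and satisfies
\begin{equation}\label{eq:stable}
|f_U(N)\sd f(N)|\le\eps|N|\qquad\text{for all }U\subseteq N.
\end{equation}
Anyone rejected in $U$ is missing from $f_U(N)$. Thus
\begin{equation}\label{eq:inherit}
|(f(N)\cap U)\setminus f(U)|\le\eps|N|.
\end{equation}
For a given society $X$, let $F(w)$ be the set of all $a\in X$ with $w(a)>0$ whose clones are accepted in $X[w]$. Then \eqref{eq:inherit} gives
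\begin{equation}\label{eq:weights}
\sum_{a\in F(w)\setminus F(u)}u(a)\le\eps|w|\qquad\text{whenever }u\le w\text{ and }|w|\ge n_0.
\end{equation}

\subsubsection{Preparations}

By a \emph{circulant} we mean a society on $\mathbb Z_M$, with $M$ a power of two, in which $\varphi(i,j)$ depends only on $j-i$.

\begin{Lemma}\label{lem:circulant}
(a) A society of $p\ge1$ individuals with equal self-assessments is isomorphic to a subsociety of a circulant of size less than $8p^3$.

(b) For a circulant $G$ and $K\ge n_0$, the society $G[K]$ is full if its members are self-qualifiers, and void otherwise.
\end{Lemma}

\begin{proof}
(a) Choose a power of two $M$ with $4p^3\le M<8p^3$. Place individual $i\in\{0,\dots,p-1\}$ at $s_i=i+2pi^2<2p^3$. For $i\ne j$, the integer $s_j-s_i=(j-i)(1+2p(i+j))$ determines $j-i$ through its residue modulo $2p$, and then it determines $i+j$. These differences are therefore nonzero and distinct, and they remain so modulo $M$. Hence the opinions can be prescribed independently.

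(b) We use induction on $M$. The case $M=1$ follows from consensus. For $M>1$, the society $G[K]$ is vertex-transitive, so it is full or void. The even and the odd residues split it into two halves to which the induction hypothesis applies. If the halves are void, this partition has an empty outcome, so $G[K]$ is not full by \eqref{eq:stable}. If the halves are full and $G[K]$ is void, Lemma~\ref{lem:exchange} gives a society of size at least $n_0$ of which one third is controllable. This again contradicts \eqref{eq:stable}.
\end{proof}

It follows that a few additional self-disqualifiers can do little harm.

\begin{Lemma}\label{lem:few}
Let $N\subseteq N'$, where $N'\setminus N$ consists of at most $p$ self-disqualifiers, $p\ge1$, and $|N|\ge8n_0p^3$. Then $|f(N)\setminus f(N')|\le5\eps|N|$.
\end{Lemma}

\begin{proof}
We may assume $N'\ne N$. By Lemma~\ref{lem:circulant}, we can extend $N'\setminus N$ by new individuals to a void society $Z$ with $|Z|\le|N|$. Extend the profiles of $N'$ and $Z$ arbitrarily to $N''=N\cup Z$. Then $f_N(N'')=f(f(N))=f_N(N)$. Applying \eqref{eq:stable} to $N$ and to $N''$ gives $|f(N)\sd f(N'')|\le3\eps|N|$. By \eqref{eq:inherit}, at most $2\eps|N|$ members of $f(N'')\cap N'$ are rejected in $N'$.
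\end{proof}

Next, we show that acceptance can be concentrated on the clones of a single individual.

\begin{Lemma}\label{lem:descent}
Let $b$ be a weight vector on $X$ and let $K\ge\max\{|b|,n_0\}$. Suppose that at least half of a nonempty set $Y\subseteq X$ lies in $F(b+K\one_Y)$. Then some $y\in Y$ lies in $F(b+K\one_{\{y\}})$.
\end{Lemma}

\begin{proof}
If $|Y|>1$, choose $Y'\subseteq Y\cap F(b+K\one_Y)$ of size $\lceil|Y|/2\rceil$. By \eqref{eq:weights},
\[
K\,|Y'\setminus F(b+K\one_{Y'})|\le\eps(|b|+K|Y|)\le4\eps K|Y'|.
\]
So the smaller set $Y'$ also satisfies the hypothesis. We repeat this until one element remains.
\end{proof}

\subsubsection{Rejected self-qualifiers}

\begin{Proposition}\label{prop:rejected}
Every society $X$ with $|X|\ge n_0$ has $|L(X)\setminus f(X)|<32\eps|X|$.
\end{Proposition}

\begin{proof}
Suppose otherwise. We maintain a weight vector $w\ge\one_X$ and a nonempty set $Y\subseteq L(X)\setminus F(w)$ on which $w$ has a constant value $k$, such that $k|Y|\ge32\eps|w|$. Initially, $w=\one_X$ and $Y=L(X)\setminus f(X)$.

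In one step, choose $Y'\subseteq Y$ of size $\lceil|Y|/2\rceil$, so that $32\eps|w|\le2k|Y'|$. Put $w'=w+3k\one_{Y'}$ and $Y''=Y'\setminus F(w')$. By \eqref{eq:weights},
\[
k\,|Y'\cap F(w')|\le\eps|w'|\le4\eps|w|\le k|Y'|/4.
\]
Consequently,
\[
4k|Y''|\ge3k|Y'|\ge32\eps|w|+96\eps k|Y'|=32\eps|w'|,
\]
and we can continue with $w'$, $Y''$ and $4k$. After finitely many steps, $Y=\{z\}$ is a singleton, and from then on only the weight of $z$ grows. Let $R$ be the society formed by the clones of the other individuals. Write $R+Kz$ for $R$ together with $K$ clones of $z$. We have shown that these clones are rejected in $R+Kz$ for arbitrarily large $K$.

On the other hand, embed $L(R)+z$ in a circulant $G$. For large $K$, the society $G[K]$ is full. Apply Lemma~\ref{lem:descent} to $G$, with $b=\one_G$, with $Y=G$, and with $K-1$ in place of $K$. It gives a $y\in G$ whose clones are accepted in $G[\one_G+(K-1)\one_{\{y\}}]$. As $G$ is vertex-transitive, we may take $y=z$. This society contains $L(R)+Kz$. Since $\eps(K+|G|)<K$, inequality \eqref{eq:inherit} shows that the clones of $z$ are accepted in $L(R)+Kz$. By Lemma~\ref{lem:few}, they remain accepted in $R+Kz$ for all large $K$, a contradiction.
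\end{proof}

\subsubsection{Accepted self-disqualifiers}

Call a nonempty society $X$ of self-disqualifiers \emph{$k$-good} if at least half of $X[k]$ is accepted. For $k\ge n_0$ there is no $k$-good society. Otherwise, Lemma~\ref{lem:descent} with $b=0$ would give a full society consisting of $k$ clones of one self-disqualifier, contrary to consensus.

Our aim is therefore to increase $k$. Inequality \eqref{eq:inherit} carries acceptance only to smaller societies, so it does not suffice for this. The main work is to find a society whose acceptance survives every sufficiently small proportion of additional clones.

\begin{Lemma}\label{lem:double}
If there are arbitrarily large $k$-good societies, then there are arbitrarily large $2k$-good societies.
\end{Lemma}

\begin{proof}
Let $X$ be $k$-good, with $c=|X|$ large in terms of $k$ and $n_0$. Put $\gamma=10^{-6}$ and $H(w)=F(kw)$. Dividing by $k$ shows that \eqref{eq:weights} also holds for $H$. Call $Y\subseteq X$ \emph{$p$-robust} if
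\[
|H(\one_Y+v)|\ge|Y|/3
\]
for every weight vector $v$ supported on $Y$ with $|v|\le p$. We establish three facts.

\textit{Fact 1: $X$ is $c^{1/4}$-robust.}
A vector $v$ with $|v|\le c^{1/4}$ adds at most $kc^{1/4}$ self-disqualifiers to $X[k]$. Since $8n_0(kc^{1/4})^3\le kc$, Lemma~\ref{lem:few} gives $|H(\one_X+v)|\ge(1/2-5\eps)c\ge c/3$.

\textit{Fact 2: Let $Y$ be $p$-robust, where $p\le\gamma|Y|$ and $|Y|\ge\max\{n_0,32\}$. Then some $Y'\subseteq Y$ with $|Y|/256\le|Y'|\le|Y|/32$ is $(p/2)$-robust.}

The sum of $\gamma^{|v|}$ over all weight vectors on $Y$ is $(1-\gamma)^{-|Y|}$. So the number of these vectors with $|v|\le p$ is at most
\[
\gamma^{-\gamma|Y|}(1-\gamma)^{-|Y|}\le\exp\big(1.5\cdot10^{-5}|Y|\big).
\]
Choose $Z\subseteq Y$ uniformly among the subsets of size $\lfloor|Y|/32\rfloor\ge|Y|/64$. Hoeffding's inequality for sampling without replacement~\cite{H63} states that a fixed set of density $\mu$ in $Y$ has density at most $\mu-\eta$ in $Z$ with probability at most $\exp(-2\eta^2|Z|)$. For $\eta=1/30$, this is at most $\exp(-|Y|/28800)$. By the union bound, we can fix $Z$ such that
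\[
R(v):=Z\cap H(\one_Y+v)\quad\text{has size at least }0.3|Z|
\]
for all $v$ on $Y$ with $|v|\le p$. In each application of \eqref{eq:weights} in the following two cases, the right-hand side is at most $2\eps|Y|\le0.01|Z|$.

Suppose first that $|R(v)|\ge|Z|/2$ whenever $|v|\le p/2$. Take $Y'=Z$. If such a $v$ is supported on $Z$, then \eqref{eq:weights} gives $|H(\one_Z+v)|\ge0.49|Z|$, as required.

Otherwise, some $v_0$ with $|v_0|\le p/2$ has $|R(v_0)|<|Z|/2$. Take $Y'=R(v_0)$, so that $|Y'|\ge0.3|Z|\ge|Y|/256$. Let $v$ be supported on $Y'$ with $|v|\le p/2$, and put $w=\one_Y+v_0+v$. We know that $|R(v_0+v)|\ge0.3|Z|$. Applying \eqref{eq:weights} with $u=\one_Y+v_0$ shows that at least $0.29|Z|$ members of this set lie in $Y'$. Applying it with $u=\one_{Y'}+v$ then gives $|H(\one_{Y'}+v)|\ge0.28|Z|\ge|Y'|/3$.

\textit{Fact 3: If $Y$ is $\gamma|Y|$-robust and $|Y|\ge n_0$, then $B=H(2\cdot\one_Y)$ is $2k$-good and $|B|\ge\gamma|Y|/2$.}

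Suppose that $|B|<\gamma|Y|/2$. Then $w=\one_Y+2\cdot\one_B$ satisfies $|H(w)|\ge|Y|/3$ and $|w|\le2|Y|$. Put $D=H(\one_Y)$ and $u=\one_D+2\cdot\one_B$. By \eqref{eq:weights}, at most $2\eps|Y|$ members of $H(w)$ lie outside $D$, and at most $2\eps|Y|$ of the others lie outside $H(u)$. Thus $|H(u)|\ge(1/3-4\eps)|Y|$.

If we partition $Y[3k]$ into $Y[k]$ and $Y[2k]$, the second-stage society is $X[ku]$. So \eqref{eq:stable} gives $|H(3\cdot\one_Y)|\ge(1/3-7\eps)|Y|$, and \eqref{eq:weights} gives $|B|\ge(1/3-10\eps)|Y|$. This contradiction proves $|B|\ge\gamma|Y|/2$. Finally, \eqref{eq:weights} for $2\cdot\one_B\le2\cdot\one_Y$ gives $|B\setminus H(2\cdot\one_B)|\le\eps|Y|\le|B|/2$. Hence $B$ is $2k$-good.

To combine the facts, start with $Y_0=X$ and put $p_j=c^{1/4}/2^j$. While $p_j\le\gamma|Y_j|$, use Fact~2 to obtain a $p_{j+1}$-robust set $Y_{j+1}$. Since $|Y_j|\le c/32^j$, the condition $p_j\le\gamma|Y_j|$ implies $16^j\le c^{3/4}$, and hence $|Y_j|\ge p_j\ge c^{1/16}$. Thus the sets are large enough for Fact~2, and the process stops. The final set $Y$ is $\gamma|Y|$-robust and has size at least $c^{1/16}/256$. Fact~3 yields a $2k$-good society whose size tends to infinity with $c$.
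\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Suppose that there are arbitrarily large societies $N$ in which $X=f(N)\setminus L(N)$ has size at least $2\eps|N|$. By \eqref{eq:inherit}, each such $X$ is $1$-good. Repeated use of Lemma~\ref{lem:double} gives a $k$-good society with $k\ge n_0$, which we have seen to be impossible. Together with Proposition~\ref{prop:rejected}, this shows $\delta(f)\le32\eps$.
\end{proof}

With Observation~\ref{obs:upper}, we obtain a characterization.

\begin{Corollary}
Let $f$ satisfy symmetry and consensus. Then the worst-case number of statuses changed by partitioning a society of size $n$ is $o(n)$ if and only if the worst-case number on which $f$ differs from the liberal rule is $o(n)$.
\end{Corollary}

Symmetry is essential here. Fix one named individual $a$, and accept the self-qualifiers, except those whom $a$ disqualifies when $a$ is present and is a self-qualifier. This rule satisfies consensus and has $\delta(f)=1$, yet no partition changes its outcome.

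\subsection{Adding and deleting individuals}

When any number of individuals may be deleted, even an asymmetric rule offers no escape. In this case we can also keep the set of individuals fixed.

\begin{Theorem}\label{thm:delete}
Let $f$ be any social rule. Let $\varphi^0$ and $\varphi^1$ be profiles on $N$ with the same self-assessments, whose outcomes differ on $m$ individuals. Then there are a profile $\varphi$ on $N$ with these self-assessments and a set $T\subseteq N$ such that
\[
\big|f(T,\varphi)\sd(f(N,\varphi)\cap T)\big|\ge m/16.
\]
\end{Theorem}

\begin{proof}
Let $K$ be the maximum of the left-hand side over all such $\varphi$ and $T$. If two of these profiles agree on $T\times T$, then their outcomes on $N$ differ on at most $2K$ members of $T$.

Name the individuals on which the two given outcomes differ $1,\dots,m$. For $\tau\in\{0,\dots,m\}^m$, define a profile $\varphi_\tau$ as follows. For $1\le i<j\le m$ with $i\le\tau_j$, take both opinions between $i$ and $j$ from $\varphi^1$. Take all other entries from $\varphi^0$.

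For $x\in[0,m]^m$, obtain a random $\tau$ by rounding the coordinates independently, each upwards with probability equal to its fractional part. Let $p_j(x)$ be the probability that $j$ has the same status under $\varphi_\tau$ as under $\varphi^1$. These functions are continuous. By Brouwer's theorem, the map that replaces each $x_j$ by the point of $[0,m]$ nearest to $x_j+1/2-p_j(x)$ has a fixed point $x$. Let $T_0$, $T_1$ and $I$ be the sets of those $j$ with $p_j(x)>1/2$, $p_j(x)<1/2$ and $p_j(x)=1/2$, respectively.

On $T_0$ we have $x_j=0$, so $\varphi_\tau$ always agrees with $\varphi^0$ on $T_0\times T_0$. The expected number of members of $T_0$ whose status differs from that under $\varphi^0$ is at least $|T_0|/2$ and at most $2K$. Thus $|T_0|\le4K$. On $T_1$ we have $x_j=m$, and comparison with $\varphi^1$ gives $|T_1|\le4K$.

Now take two independent roundings $\tau$ and $\tau'$. Their outcomes differ on $|I|/2$ members of $I$ in expectation. For each $j$, there is at most one $i<j$ such that $\varphi_\tau$ and $\varphi_{\tau'}$ differ between $i$ and $j$. These pairs form a forest, so $I$ splits into two sets on each of which the profiles agree. The outcomes therefore always differ on at most $4K$ members of $I$, and $|I|\le8K$. Altogether, $m\le16K$.
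\end{proof}

The same statuses change if the attacker starts from $T$ and adds $N\setminus T$.

\section{Ternary profiles (with indifference)}
\label{sec:ternary}

Ternary profiles~\cite{ERY20} allow a third opinion $\star$, which expresses indifference. We continue to write $L(N)$ for the individuals with self-assessment $1$. Call $f$ \emph{partition-proof} if $f_U(N)=f(N)$ always holds. The following exact characterization is valid in both models.

\begin{Proposition}\label{prop:proof}
Let $f$ be a symmetric rule on binary or ternary profiles that accepts a lone individual exactly if they qualify themselves. Then $f$ is partition-proof if and only if $f=L$.
\end{Proposition}

\begin{proof}
The rule $L$ is clearly partition-proof. Conversely, let $f$ be partition-proof. Taking $U=N$ gives $f(f(N))=f(N)$. Isolating some $b\notin L(N)$ then gives $f(N)=f(N\setminus\{b\})$. Hence $f(N)=f(L(N))$, and we need only consider societies of self-qualifiers.

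No nonempty society of this kind is void. Otherwise, we could add a clone of one member and isolate it. The outcome would consist of this clone alone, contrary to symmetry.

Suppose that some $a\notin R$ is rejected in $R\cup\{a\}$. Then $R\ne\emptyset$. Take three copies $R_0,R_1,R_2$ of $R$, with indices modulo $3$. Between each member of $R_{i+1}$ and the members of $R_i$, use the opinions between $a$ and $R$. Every individual is now rejected in some subsociety. Using that subsociety as $U$ shows that they are rejected in the whole society. The whole society is therefore void, a contradiction.
\end{proof}

If a lone indifferent individual is accepted instead, other rules become possible.

\begin{Example}
Accept all self-qualifiers and reject all self-disqualifiers. Accept an individual with self-assessment $\star$ unless some self-qualifier disqualifies them. All self-qualifiers reach the second stage, and the first stage removes only individuals outside $f(N)$. So this symmetric rule is partition-proof, although one individual can determine the status of all others.
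\end{Example}

\section{Conclusion}
\label{sec:conclusion}

On binary profiles, a symmetric rule that respects consensus can keep the worst-case effect of partitioning sublinear only by staying close to the liberal rule. For monotone rules of this kind, we have determined the exact trade-off: overruling a fraction $\delta$ in one direction exposes a fraction $\delta/(1+\delta)$ to exact control.

We have not optimized the constants in Theorems~\ref{thm:reach} and~\ref{thm:delete}, and their best values remain open. The proof of Theorem~\ref{thm:reach} moves between societies of very different sizes, so one may ask whether a vulnerable society always exists at a size comparable to the one where the rule departs from liberalism. Finally, our constructions use profiles in which individuals qualify many others. We do not know the corresponding trade-off when everyone qualifies at most a fixed number of individuals.

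\end{document}
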